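# GENERALIZATION PERFORMANCE OF LINEAR CONVOLUTIONAL MODELS UP TO THE INTERPOLATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filter or convolutional layer with $m$ weights is trained on $N$ overlapping windows of one signal. This paper bounds its average generalization error when $N$ is comparable to $m$, for complete linear models with white output noise independent of the input.

For a tapped delay line driven by an arbitrary signal plus independent white Gaussian noise, the mean square weight error of least squares is at most an absolute constant times its value for independent Gaussian samples with the variance of that input noise. This holds for every $N\ge m+3$, without mixing or stationarity.

For stationary Gaussian inputs with spectrum bounded above and away from zero, in any dimension and with any number of channels, the excess error has the optimal order $m/N$ as soon as $m\le(1-\delta)N$. Here $N$ must exceed a constant, and the filter must be no wider than the array of training positions. As a consequence, for Gaussian output noise and known input covariance, the weight decay can be tuned with nearly $N^{-1/2}$ regret and no validation data.

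## INTRODUCTION

Estimators such as Akaike's *FPE* [1] and the *FPER* of Larsen and Hansen [9] obtain the generalization error from the training error and a count of the weights. The theory in [9] allows dependent inputs, as signal processing requires, but it is an expansion in $1/N$ with $m$ fixed. The experiments in [9] address the range where such estimators are most needed, $m=15$ and $15\le N\le35$, but use independent inputs. The present paper treats dependent inputs and small training sets together.

For independent Gaussian input vectors, the excess error of least squares is exactly

$$\sigma_\varepsilon^2\,\frac{m}{N-m-1},\tag{1}$$

where $\sigma_\varepsilon^2$ is the output noise variance, see e.g. [6]. A tapped delay line is quite different. Its data matrix contains only $N+m-1$ distinct random numbers, and each window overlaps a fixed fraction of the others.

Earlier results for overlapping windows rely on the smallest eigenvalue of the Hessian. Ing and Wei [7] treat autoregressive orders below $\sqrt N$. Djehiche, Mazhar and Rojas [4] obtain the rate $m/N$ for delay lines with independent sub-Gaussian input samples, provided $N\ge Cm\log m$. The convolutional bounds in [5] use many independent signals and carry logarithmic factors. The random matrix results in [10] require a growing number of channels, and the product covariance assumed in [2] does not describe overlapping windows.

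There is an obstacle to continuing along this route. Onatski and Kargin [12] prove that, for a white Gaussian delay line, the smallest eigenvalue tends to zero whenever $m/N$ has a positive limit.

It is shown below that the generalization error nevertheless stays bounded. For one channel in one dimension it obeys Eq. (1), as an upper bound up to a constant, until three samples from the threshold $N=m$. For general convolutional layers the logarithmic oversampling is removed at every fixed ratio $m/N<1$, uniformly in the number of channels.

The proofs reduce the inverse Hessian to problems that are local in frequency. For one channel these are solved by averaging over a few sinusoidal components of the input. This idea goes back to the Wegner and Minami estimates [17], [11], and was applied to symmetric Toeplitz matrices by Sen and Virág [15]. For several channels, a covering argument is combined with small ball probabilities, following the general scheme of [13]. The model of an arbitrary signal plus Gaussian noise is that of smoothed analysis [14].

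## TRAINING AND GENERALIZATION

The input is a real signal $u_c(k)$ with channels $c=1,\dots,r$ and positions $k\in\mathbb Z^D$. For $\mathbf M=(M_1,\dots,M_D)$ write $[\mathbf M]=\prod_i\{0,\dots,M_i-1\}$ and $M=\prod_iM_i$, and similarly for other boxes. The data generating system is

$$y(k)=x(k)^\top w^\circ+\varepsilon(k),\qquad x(k)=\big(u_c(k+j)\big)_{c\le r,\ j\in[\mathbf M]}.\tag{2}$$

There are $m=rM$ weights. The training set consists of the $N$ positions $k\in[\mathbf N]$, and **throughout $M_i\le N_i$ for all $i$**. The tapped delay line is the case $D=r=1$, with the taps listed in reverse order.

Let $X$ be the $N\times m$ matrix with rows $x(k)^\top$, and let $H_N=X^\top X/N$ be the Hessian. Minimizing the mean square training error $S_N(w)$ plus the weight decay $\kappa\|w\|^2$ gives

$$\widehat w_\kappa=(H_N+\kappa I)^{-1}X^\top y/N .\tag{3}$$

**Assumption 1** *The noise $\varepsilon(k)$ is white, with zero mean and variance $\sigma_\varepsilon^2$, and is independent of the input. The matrix $H=E\{x(k)x(k)^\top\}$ does not depend on $k$, and $\|H\|\le s_1$.*

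The bound on $H$ holds for a stationary input whose spectral density is at most $s_1$. The generalization error on an independent test sample, and its average over training sets, are

$$G(w)=\sigma_\varepsilon^2+\|w-w^\circ\|_H^2,\qquad \Gamma(\kappa)=E\{G(\widehat w_\kappa)\},$$

where $\|v\|_H^2=v^\top Hv$. Conditioning on the input gives

$$\Gamma(0)=\sigma_\varepsilon^2+\frac{\sigma_\varepsilon^2}{N}E\operatorname{tr}[HH_N^{-1}].\tag{4}$$

The last term is the weight fluctuation penalty of [9]. It will be bounded under either of two conditions on the input samples entering $X$.

**Assumption 2** *There is one channel, and $u=u_0+\xi$. Here $\xi$ is zero mean white Gaussian noise of variance $s_0>0$, and $u_0$ is any deterministic or random signal independent of $\xi$.*

**Assumption 3** *The input samples of all channels form a zero mean Gaussian vector whose covariance matrix lies between $s_0I$ and $s_1I$, where $s_0>0$.*

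Assumption 2 covers, for instance, a chaotic signal recorded with Gaussian measurement noise.

## BOUNDING THE WEIGHT FLUCTUATION PENALTY

Define

$$\Theta=\prod_{i=1}^D\frac{N_i}{N_i-M_i+1}.$$

**Theorem 1** *Let Assumption 2 hold, let $q\ge1$ be an integer, and suppose that $N_i-M_i\ge2q+1$ for at least one $i$. Then*

$$E\operatorname{tr}H_N^{-q}\le C\,m\,s_0^{-q}\,\Theta^{\gamma_q},\tag{5}$$

*where $C$ depends only on $q$ and $D$, the exponent $\gamma_q$ depends only on $q$, and $\gamma_1=1$. In particular, for a tapped delay line,*

$$E\operatorname{tr}(X^\top X)^{-1}\le\frac{C}{s_0}\,\frac{m}{N-m},\qquad N\ge m+3,\tag{6}$$

*with an absolute constant $C$.*

The left side of Eq. (6), multiplied by $\sigma_\varepsilon^2$, is $E\|\widehat w_0-w^\circ\|^2$. Neither the size nor the dependence structure of $u_0$ enters the bound.

**Theorem 2** *Let Assumption 3 hold, let $q\ge1$ be an integer, and let $m\le(1-\delta)N$ with $\delta>0$. Then*

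$$E\operatorname{tr}H_N^{-q}\le C\,m\,s_0^{-q},\qquad N\ge N_0,\tag{7}$$

*where $C$ and $N_0$ depend only on $q$, $D$, $\delta$ and $s_1/s_0$.*

The constants do not depend on the number of channels. The threshold is sharp, since $H_N$ is singular for $N<m$. Both theorems are proved in the appendix.

**Corollary 1** *Let Assumption 1 hold. Under the conditions of Theorem 1 or Theorem 2 with $q=1$,*

$$\sigma_\varepsilon^2\frac mN\ \le\ \Gamma(0)-\sigma_\varepsilon^2\ \le\ C\,\frac{s_1}{s_0}\,\sigma_\varepsilon^2\frac mN\times\begin{cases}\Theta&\text{(Theorem 1)},\\ 1&\text{(Theorem 2)}.\end{cases}\tag{8}$$

The upper bound follows from Eq. (4). The lower bound is Jensen's inequality, $E\{H_N^{-1}\}\succeq H^{-1}$. Since the mean of *FPE* is $\sigma_\varepsilon^2(1+m/N)$, its penalty has the correct order in the whole range of Theorem 2.

Markov's inequality and Eq. (7) also show that the smallest eigenvalue of $H_N$ is below $t$ with probability at most $Cm(t/s_0)^q$. Since $q$ is arbitrary, this eigenvalue decays more slowly than any power of $m$. The polynomial decay suggested by the simulations in [12] therefore does not occur for Toeplitz matrices when $m/N$ tends to a limit below one.

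## ESTIMATING THE GENERALIZATION ERROR AND OPTIMIZING THE WEIGHT DECAY

Suppose that $H$ is known, as it is for a designed input. Put $\widehat\sigma^2=NS_N(\widehat w_0)/(N-m)$ and

$$\widehat\Gamma(\kappa)=\widehat\sigma^2+\|\widehat w_\kappa-\widehat w_0\|_H^2+\frac{\widehat\sigma^2}{N}\operatorname{tr}\!\Big[H\big(2(H_N+\kappa I)^{-1}-H_N^{-1}\big)\Big].\tag{9}$$

Estimators of this form are known [16], [3]. Their difficulty is the unregularized inverse $H_N^{-1}$, which could make them fluctuate wildly. Theorems 1 and 2 exclude this.

**Theorem 3** *Let Assumption 1 hold with Gaussian noise, and let $q\ge2$ be an integer. Suppose either that Assumption 2 holds and $M_i\le(1-\delta)N_i$ for all $i$, or that Assumption 3 holds and $m\le(1-\delta)N$. For $N\ge N_0$, the estimator is unbiased, $E\{\widehat\Gamma(\kappa)\}=\Gamma(\kappa)$, and*

$$E\sup_{0\le\kappa\le\infty}\big|\widehat\Gamma(\kappa)-G(\widehat w_\kappa)\big|\le C\big(\sigma_\varepsilon^2+\sigma_\varepsilon\|w^\circ\|\big)N^{-\frac12+\frac1{2q}}=:\varrho_N .\tag{10}$$

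*Consequently, a minimizer $\widehat\kappa$ of $\widehat\Gamma$ satisfies*

$$E\{G(\widehat w_{\widehat\kappa})\}\le E\{\min_\kappa G(\widehat w_\kappa)\}+2\varrho_N .\tag{11}$$

*The constants $C$ and $N_0$ depend only on $q,D,\delta,s_0,s_1$.*

Thus Eq. (9) tracks the error of the model actually trained, and the choice of weight decay needs no knowledge of $w^\circ$.

If $H$ is replaced by an estimate $\widehat H$, then Eq. (9) changes by at most $\|\widehat H-H\|\,(\|\widehat w_0\|^2+\widehat\sigma^2N^{-1}\operatorname{tr}H_N^{-1})$. The second factor has mean at most $\|w^\circ\|^2+C\sigma_\varepsilon^2$.

## CONCLUSION

Under the stated assumptions, overlapping windows do not force logarithmic oversampling, although the smallest eigenvalue of the Hessian may tend to zero. For a delay line, the law for independent samples remains an upper bound, up to a constant, for all $N\ge m+3$. For Gaussian convolutional layers, the weight count gives the correct order at every fixed ratio $m/N<1$.

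The results concern models that are linear in the weights, with output noise independent of the input. Autoregressions are therefore not covered. It is not shown that the factor $\Theta$ is attained near the threshold, and the dependence on $\delta$ in Theorem 2 is not optimized.

## APPENDIX

By rescaling, take $s_0=1$ in the proofs of Theorems 1 and 2. The positive constants $c,C$ may change from line to line, and depend only on the parameters allowed in the theorem being proved.

### Localization in frequency

Identify an array $f$ on $[\mathbf M]$, with values in $\mathbb C^r$, with the polynomial $f(z)=\sum_jf_jz^j$. Write $f(\theta)$ for its value at $z=e^{i\theta}$. Integrals are over the $D$-dimensional torus with normalized measure, so that $\|f\|^2=\int|f|^2$. Distances between angles are circular.

Suppose that $\mathbf M'=\mathbf M+\mathbf h-\mathbf 1$ and $\mathbf N'=\mathbf N-\mathbf h+\mathbf 1$. Let $Y$ be the data matrix with filter box $[\mathbf M']$ and position box $[\mathbf N']$. It uses the same input samples as $X$. For a scalar polynomial $a$ on $[\mathbf h]$,

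$$Y(af)=T_aXf,\qquad (T_ae)_k=\sum_ja_je_{k+j},\qquad \|T_ae\|^2\le\int|e(\omega)|^2|a(-\omega)|^2 .\tag{12}$$

The inequality holds because $T_ae$ consists of coefficients of $e(z)a(1/z)$.

For $\lambda>0$ define

$$\beta_\lambda(\theta)=\frac\lambda h\,\sup_{g\ne0}\frac{|g(\theta)|^2}{\|Yg\|^2+\lambda\|g\|^2},\tag{13}$$

where $g$ runs over polynomials on $[\mathbf M']$. This function is continuous and nondecreasing in $\lambda$. It is at most $M'/h$, and it tends to $M'/h\ge1$ as $\lambda\to\infty$.

Divide the $i$th circle into $h_i$ equal arcs. This gives $h$ boxes $I$ on the torus. Let $\langle\cdot\rangle_I=h\int_I$ denote the average over a box, and put

$$c_0=4^{-D-1},\qquad \lambda_I=\inf\{\lambda>0:\langle\beta_\lambda\rangle_I\ge c_0\}.$$

Note that $\lambda_I\le\lambda$ implies $\langle\beta_\lambda\rangle_I\ge c_0$.

**Lemma 1** *If all $\lambda_I>0$, then $X$ has full column rank and $\operatorname{tr}(X^\top X)^{-q}\le r\sum_I\lambda_I^{-q}$ for $q\ge1$.*

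*Proof.* Let $a_\theta(z)=h^{-1}\sum_{j\in[\mathbf h]}e^{-ij\cdot\theta}z^j$ and $T_\theta=T_{a_\theta}$. Then $a_\theta(\theta)=1$ and

$$|a_\theta(\omega)|\le\prod_i\min\Big(1,\frac{\pi}{h_i|\omega_i-\theta_i|}\Big).$$

Summing over the arcs in each coordinate gives

$$\sum_I\sup_{\theta\in I}|a_\theta(\omega)|^2\le\Big(3+2\sum_{j\ge1}\frac1{4j^2}\Big)^D\le4^D .\tag{14}$$

Fix $\theta\in I$ and take $\lambda=\lambda_I$. By Eq. (13), evaluation at $\theta$ can be written as $g(\theta)=P_\theta Yg+\sqrt\lambda\,Q_\theta g$. Here $P_\theta$ and $Q_\theta$ have $r$ rows and squared norms at most $h\beta_\lambda(\theta)/\lambda$. Explicitly, $[P_\theta,Q_\theta]$ is evaluation composed with $(Y^\top Y+\lambda)^{-1}[Y^\top,\sqrt\lambda\,]$. Inserting $g=a_\theta f$ yields

$$f(\theta)=P_\theta T_\theta Xf+\sqrt{\lambda_I}\,Q_\theta(a_\theta f).\tag{15}$$

Since $\langle\beta_{\lambda_I}\rangle_I=c_0$, Eq. (14) bounds the squared $L^2$ norm of the last term by

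$$\sum_I\int_Ih\beta_{\lambda_I}(\theta)\|a_\theta f\|^2\le c_04^D\|f\|^2=\tfrac14\|f\|^2.$$

Define $B_I=4\lambda_I\int_IT_\theta^*P_\theta^*P_\theta T_\theta$. Eq. (15) now gives

$$\|f\|^2\le\sum_I\lambda_I^{-1}(Xf)^*B_I(Xf).\tag{16}$$

In particular $X$ is injective. Eq. (12) and (14) give $\sum_Ie^*B_Ie\le\|e\|^2$ for every $e$. The rank of $P_\theta$ gives $\operatorname{tr}B_I\le4rc_0\le r$.

Apply Eq. (16) to a right singular vector of $X$, with singular value $\sigma_j$ and left singular vector $e_j$. The weights $e_j^*B_Ie_j$ sum to at most one, so Jensen's inequality gives $\sigma_j^{-2q}\le\sum_I\lambda_I^{-q}e_j^*B_Ie_j$. Sum over $j$. ∎

### Proof of Theorem 1

Put $p=q+1$ and $d_i=N_i-M_i$. Order the coordinates so that $d_1\ge2p-1$. Choose

$$h_1=\lfloor(d_1+2)/(2p+1)\rfloor,\qquad h_i=\lfloor d_i/2\rfloor+1\quad(i>1).$$

Then $N_i'\ge M_i'$ for all $i$, and $N_1'-M_1'\ge(2p-1)h_1$. The number of input samples is $L=\prod_i(N_i+M_i-1)$, and $L/h\le C\Theta$. Write

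$$\mu=\sqrt{L\lambda}/h,\qquad \mu_I=\sqrt{L\lambda_I}/h.$$

For $0<\rho\le1$, call $\theta^1,\dots,\theta^l$ *$\rho$-separated* if the first coordinates of the $2l$ points $\pm\theta^j$ are at mutual distance at least $\rho/h_1$.

**Lemma 2** *For $l\le p$, $\rho$-separated points and $\tau>0$,*

$$P\{\beta_\lambda(\theta^j)>\tau\text{ for all }j\le l\}\le C(\mu/\tau)^{2l}\rho^{-2l(2l-1)}.\tag{17}$$

*For $l=1$ the bound improves to $C(\mu/\tau)^2\rho^{-1}$.*

*Proof.* Suppose $\beta_\lambda(\theta)>\tau$. Taking the real or imaginary part of the coefficients in Eq. (13), and rescaling, produces a real polynomial $g$ with

$$|g(\theta)|=1,\qquad\|Yg\|^2+\lambda\|g\|^2<2\lambda/(h\tau).$$

Call such a $g$ a witness at $\theta$.

Write $u[F]=\sum_ku(k)F_k$, so that $e^\top Yg=u[eg]$. Let two inputs $u,\tilde u$, with matrices $Y,\tilde Y$, have witnesses $g,\tilde g$. For any polynomial $b(z_1)$ of degree at most $(2p-1)h_1$, both $gb$ and $\tilde gb$ are supported in $[\mathbf N']$. Therefore

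$$\big|(u-\tilde u)[g\tilde gb]\big|=\big|(\tilde gb)^\top Yg-(gb)^\top\tilde Y\tilde g\big|\le\nu\|b\|_\infty,\qquad \nu=\frac{4\sqrt\lambda}{h\tau}.\tag{18}$$

Condition on $u_0$, and on the component of $\xi$ orthogonal to the $2l$ sequences $\cos(k\cdot\theta^j)$, $\sin(k\cdot\theta^j)$. These sequences are linearly independent by the Vandermonde determinant in the first coordinate. The remaining component is $\sum_j\operatorname{Re}(t_je^{ik\cdot\theta^j})$, with $t\in\mathbb C^l$ Gaussian. By Hadamard's inequality, the density of $t$ is at most $(L/2\pi)^l$.

Take two values $t,\tilde t$ for which the event occurs, and put $v=t-\tilde t$. Then

$$(u-\tilde u)[F]=\tfrac12\sum_j\big(v_jF(\theta^j)+\bar v_jF(-\theta^j)\big).\tag{19}$$

For two angles $\phi,\omega$ at distance $\Delta\ge\rho/h_1$, let $n=\min(h_1,\lfloor\pi/\Delta\rfloor)$. The polynomial $(z_1^n-e^{in\omega})/(e^{in\phi}-e^{in\omega})$ equals one at $\phi$ and vanishes at $\omega$. Since $\rho\le n\Delta\le\pi$, its modulus on the circle is at most $\pi/\rho$.

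A product $b$ of $2l-1$ such factors equals one at $\theta^j$ and vanishes at the other points in Eq. (19). With witnesses at $\theta^j$, Eq. (18) gives

$$|v_j|\le2\nu(\pi/\rho)^{2l-1}.$$

The admissible values of $t$ thus lie in a polydisc of this radius. As $L\nu^2=16(\mu/\tau)^2$, Eq. (17) follows.

For $l=1$, cover the event by eight events indexed by $\phi\in\{0,\pi/4,\dots,7\pi/4\}$. Each requires a witness with $\arg g(\theta^1)$ within $\pi/8$ of $\phi$. Within one of these events, $b=1$ gives

$$|\operatorname{Re}(v_1\,g(\theta^1)\tilde g(\theta^1))|\le\nu.$$

If $v_1\in e^{-2i\phi}\mathbb R$, this forces $|v_1|\le\sqrt2\nu$. The admissible set has diameter at most $2\pi\nu/\rho$, and its sections in one fixed direction have length at most $\sqrt2\nu$. Its area is therefore at most $C\nu^2/\rho$. ∎

**Lemma 3** *For $0<\mu\le1$,*

$$P\{\mu_I\le\mu\}\le C\mu^{2p}(L/h)^{4p^2}.$$

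*If $p=2$, then also $P\{\mu_I\le\mu\}\le C\mu^{2.1}$.*

*Proof.* Write $\beta=\beta_\lambda$, fix $\tau\ge1$, and let $\varphi$ be the fraction of $I$ on which $\beta>c_0/3$. Then

$$\langle\beta\rangle_I\le c_0/3+\tau\varphi+\langle\beta1_{\beta>\tau}\rangle_I.$$

Hence $\mu_I\le\mu$ implies at least one of

$$\text{(a) }\ \varphi\ge\varphi_0:=c_0/(3\tau),\qquad\text{(b) }\ \langle\beta1_{\beta>\tau}\rangle_I\ge c_0/3 .$$

In case (a), put $\rho=\varphi_0/(2p)$ and choose $p$ points of $I$ in succession. At each step, $\rho$-separation excludes a fraction at most $2p\rho/\pi\le\varphi_0/2$ of $I$. So a fraction at least $(\varphi_0/2)^p$ of $I^p$ consists of separated tuples at whose points $\beta>c_0/3$. Fubini's theorem, Markov's inequality and Eq. (17) give

$$P\{\text{(a)}\}\le C\mu^{2p}\tau^{4p^2-p}.\tag{20}$$

For $\tau=L/h$, case (b) is impossible. This proves the first claim.

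A single point $\theta$ is separated with $\rho(\theta)=\min(1,h_1|2\theta_1|)$, and $\langle\rho^{-0.99}\rangle_I\le C$. Use the improved bound of Lemma 2 together with $\min(1,x)\le x^{0.99}$. This gives $\langle P\{\beta>t\}\rangle_I\le C(\mu/t)^{1.98}$. Integrating the tail,

$$P\{\text{(b)}\}\le C\mu^{1.98}\tau^{-0.98}.\tag{21}$$

For $p=2$ take $\tau=\mu^{-1/8}$. The exponents of $\mu$ in Eq. (20) and (21) become $2.25$ and $2.1025$. ∎

By Lemma 3, all $\lambda_I$ are positive almost surely. Lemma 1 gives

$$E\operatorname{tr}H_N^{-q}\le(NL/h^2)^q\sum_IE\mu_I^{-2q}.$$

For $q=1$, the second claim of Lemma 3 gives $E\mu_I^{-2}\le C$, so the right side is at most $CNL/h\le CN\Theta$. For $q>1$, the first claim bounds it by $CN\Theta^{\gamma_q}$ with $\gamma_q=2q+4p^2$.

It remains to replace the factor $N$ by $m$. Pack $[\mathbf N]$ with disjoint boxes of sides $N_i^0=\min(N_i,2M_i+2p)$. They cover a fraction at least $2^{-D}$ of the positions, so $H_N$ dominates $2^{-D}$ times the average of their Hessians. Each box satisfies the hypotheses, with $N^0\le Cm$ and with its own value of $\Theta$ at most $2^D\Theta$. Since $A\mapsto\operatorname{tr}A^{-q}$ is convex and decreasing, Eq. (5) follows. ∎

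### Proof of Theorem 2

Choose $0<\eta\le1/4$ and $K>0$ such that

$$(1-\delta)\Big(\frac{1+2\eta}{1-2\eta}\coth\frac K2\Big)^D\le1-\frac\delta2 .\tag{22}$$

Take $h_i=\lfloor\eta M_i\rfloor+1$, so that $cM\le h\le CM$. For an integer $\ell\ge2$, put

$$\lambda=Ne^{-2\ell},\qquad n=N/M\ge r,\qquad V=\prod_i\min(\ell,M_i).$$

**Lemma 4** *For every $\theta$ and all $\ell\ge C$, one has $P\{\beta_\lambda(\theta)>c_0/2\}\le Ce^{-cn\ell V}$.*

*Proof. Step 1: localization.* On this event there is a polynomial $g_0$ with

$$|g_0(\theta)|=1,\qquad \|g_0\|^2\le C/M,\qquad \|Yg_0\|^2\le Cne^{-2\ell}.$$

By the Cauchy–Schwarz inequality, $|g_0|\le C$ on the closed unit polydisc. Set $b_i=\lfloor\eta M_i/\ell\rfloor+1$ and

$$\chi(z)=\prod_i\Big(\frac1{b_i}\sum_{0\le j<b_i}(z_ie^{-i\theta_i})^j\Big)^{\ell}.$$

The product $\chi g_0$ is supported in a box $[\mathbf M'']$ with $M_i\le M_i''\le(1+2\eta)M_i$. Let $Z$ be the data matrix for this filter box. Its position box has sides $N_i''\ge(1-2\eta)N_i$.

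Let $g$ be the real or the imaginary part of the coefficient array $e^\ell\chi g_0$, whichever is larger at $\theta$. By Eq. (12), $\|Zg\|\le C\sqrt n$. Moreover, $g$ belongs to the deterministic class $\mathcal G$ of real polynomials on $[\mathbf M'']$ satisfying

$$|g(\theta)|\ge e^\ell/2,\qquad |g(z)|\le\bar v(z):=Ce^\ell\big(|\chi(z)|+|\chi(\bar z)|\big)\quad\text{on the polydisc.}$$

Put $v=\min(1,\bar v)$. Introduce the interior grid $\zeta_j$, $j\in[\mathbf M'']$, with coordinates $\exp((-K+2\pi ij_i)/M_i'')$.

If $|z_i|\le1$ and $z_i$ has argument $\omega_i$, then $|\chi(z)|\le\prod_ix_i^{-\ell}$, where $x_i=\max(1,b_i|\omega_i-\theta_i|/2\pi)$. Hence $\min(1,e^\ell|\chi|)\le e^2\prod_ix_i^{-2}$. Since $M_i/b_i\le C\min(\ell,M_i)$, summation and integration give

$$\sum_jv(\zeta_j)\le CV,\qquad M\int v\le CV.\tag{23}$$

*Step 2: a lower bound on the logarithmic size.* Define $\Lambda(g)=N''\int\log(1+|g|^2)$. Take $\alpha_i=\min(\ell,M_i)/(4DM_i)$, so that $A:=2\sum_iM_i''\alpha_i\le\ell$.

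The function $\Psi(\omega)=\log_+(e^{-A}|g(e^{i\omega})|^2)$ is plurisubharmonic on $\mathbb C^D$. When $|\operatorname{Im}\omega_i|\le\alpha_i$ for all $i$, its mean over $\operatorname{Re}\omega$ is at most $\int\log_+|g|^2$. To see this, divide $g$ by $z_i^{M_i''}$ in the coordinates where $|z_i|>1$, which the factor $e^{-A}$ permits. Then use the monotonicity of circular means, in the variable $z_i$ or $1/z_i$.

The mean value inequality on the polydisc with center $\theta$ and radii $\alpha_i$ now gives

$$\ell-\log4\le\Psi(\theta)\le\prod_i\frac4{\alpha_i}\int\log_+|g|^2.$$

Thus

$$\Lambda(g)\ge cn\ell V\qquad\text{for all }g\in\mathcal G.\tag{24}$$

*Step 3: covering.* For an integer $s$, let $\mathcal G_s=\{g\in\mathcal G:s-1<\Lambda(g)\le s\}$. The function $\log(1+|g|^2)$ is at most its Poisson integral. The Poisson kernels of the grid points sum to at most $M''\coth^D(K/2)$. By Eq. (22),

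$$r\sum_j\log(1+|g(\zeta_j)|^2)\le(1-\delta/2)s,\qquad g\in\mathcal G_s.\tag{25}$$

Call $j$ active if $v(\zeta_j)=1$. There are at most $CV$ active points. The *pattern* of $g$ records, at every active point, which lattice cube of side $r^{-1/2}$ contains $g(\zeta_j)$. Since $g$ is real, only one point of each conjugate pair is recorded. A conjugate pair therefore contributes $2r$ real coordinates, and a real grid point contributes $r$.

Let $k_j\ge0$ be the least integer with $|g(\zeta_j)|\le2^{k_j}$. On the active points there are at most $(C\ell)^{CV}$ sequences $(k_j)$. By comparing volumes, a ball of radius $2^{k_j}$ in dimension $d\in\{r,2r\}$ meets at most $(C2^{k_j})^d$ cubes. Also $4^{k_j}\le4(1+|g(\zeta_j)|^2)$. By Eq. (25), the number of patterns in $\mathcal G_s$ is at most

$$\exp\big((1-\delta/2)s/2+CrV\log\ell\big).\tag{26}$$

Fix one representative $g'\in\mathcal G_s$ of each pattern. If $g$ has the same pattern, then $|g(\zeta_j)-g'(\zeta_j)|\le2v(\zeta_j)$ at every grid point.

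*Step 4: the approximation error.* The Lagrange polynomials of the grid are

$$F_j(z)=\frac1{M''}\sum_{k\in[\mathbf M'']}(z/\zeta_j)^k.$$

They satisfy $\|F_j\|_\infty\le C$ and $\|F_j\|^2\le C/M$. Let $W_j$ be the supremum of $\|Z(aF_j)\|$ over unit vectors $a\in\mathbb C^r$.

For fixed $a$, this norm has mean at most $C\sqrt n$. It is a $C$-Lipschitz function of the standardized Gaussian input. Gaussian concentration and a $1/2$-net of size $5^{2r}$ give $EW_j\le C(\sqrt n+\sqrt r)\le C\sqrt n$.

By Eq. (23), the variable $W=\sum_jv(\zeta_j)W_j$ has mean at most $CV\sqrt n$ and Lipschitz constant at most $CV$. So $W\le CV\sqrt{n\ell V}$, except with probability $e^{-n\ell V}$. Interpolation gives $\|Z(g-g')\|\le2W$. Outside the exceptional event, the event of the lemma therefore implies that some representative satisfies

$$\|Zg'\|\le B\sqrt n,\qquad B=C\ell^{2D}.\tag{27}$$

*Step 5: small ball probability.* For a fixed representative, $Zg'$ is a zero mean Gaussian vector. Its covariance dominates the Toeplitz matrix $T(|g'|^2)$ on $[\mathbf N'']$ with symbol $|g'|^2$.

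For any symbol $\psi\ge1$ one has $\log\det T(\psi)\ge N''\int\log\psi$. Indeed, for an orthonormal eigenbasis $e_j$, Jensen's inequality gives $\log\int\psi|e_j|^2\ge\int|e_j|^2\log\psi$, and $\sum_j|e_j(\omega)|^2=N''$.

Markov's inequality applied to $\exp(-\|Zg'\|^2/2B^2)$ thus bounds the probability of Eq. (27) by

$$\exp\Big(\frac n2-\frac{N''}2\int\log\big(1+|g'|^2/B^2\big)\Big)\le\exp\big(-s/2+CnV\log\ell\big).\tag{28}$$

The last step uses Eq. (23) and the inequality $\log(1+x)-\log(1+x/B^2)\le\min(x,\log B^2)$.

Multiply Eq. (26) by Eq. (28), and sum over the values of $s$ allowed by Eq. (24). The result is

$$\sum_{s\ge cn\ell V}\exp\big(-\delta s/4+CnV\log\ell\big),$$

which is at most $Ce^{-cn\ell V}$ once $\ell\ge C$. ∎

For the present choice of $\mathbf h$ one has $\beta_\lambda\le M'/h\le C$. Hence $\lambda_I\le\lambda$ forces $\beta_\lambda>c_0/2$ on a fraction at least $c$ of $I$.

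Furthermore $nV\ge\min(\ell,N)$. Indeed, $nV=N$ if all $M_i\le\ell$, and otherwise $V\ge\ell$. Lemma 4 and Markov's inequality give

$$P\{\lambda_I\le Ne^{-2\ell}\}\le Ce^{-c\ell\min(\ell,N)},\qquad\ell\ge C.$$

For $N\ge(2q+1)/c$, summation over $\ell$ yields $E(N/\lambda_I)^q\le C$. By Lemma 1, $E\operatorname{tr}H_N^{-q}\le Crh\le Cm$. ∎

### Proof of Theorem 3

Under either set of conditions, $N-m\ge\delta N$, and $E\operatorname{tr}H_N^{-j}\le Cm$ for $j=1,2,q$ when $N\ge N_0$.

Condition on the input. Then $\Delta=\widehat w_0-w^\circ$ is zero mean Gaussian with covariance $\sigma_\varepsilon^2H_N^{-1}/N$. Put

$$A_\kappa=\kappa(H_N+\kappa I)^{-1},\qquad t_\kappa=N^{-1}\operatorname{tr}[H(I-2A_\kappa)H_N^{-1}].$$

Since $\widehat w_\kappa=\widehat w_0-A_\kappa\widehat w_0$, expanding the square gives

$$\widehat\Gamma(\kappa)-G(\widehat w_\kappa)=(\widehat\sigma^2-\sigma_\varepsilon^2)(1+t_\kappa)-\big[\Delta^\top H(I-2A_\kappa)\Delta-\sigma_\varepsilon^2t_\kappa\big]+2\Delta^\top HA_\kappa w^\circ .\tag{29}$$

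Each term has conditional mean zero. With the integrability established below, this proves unbiasedness.

*First term.* One has $|t_\kappa|\le s_1N^{-1}\operatorname{tr}H_N^{-1}$. The conditional variance of $\widehat\sigma^2$ is $2\sigma_\varepsilon^4/(N-m)$. So this term contributes at most $C\sigma_\varepsilon^2N^{-1/2}$ to Eq. (10).

For the other terms, use the ordering of the weight decay family, as in [8]. Work in an eigenbasis of $H_N$ with increasing eigenvalues. The coordinates $\Delta_i$ are independent, with variances $v_i$, say. Every $A_\kappa$ is a convex combination of the projections $\Pi_j$ onto the first $j$ coordinates, $0\le j\le m$. It therefore suffices to take maxima over $j$.

*Second term.* The centered value of $\Delta^\top H\Pi_j\Delta$ is

$$\sum_{i\le j}\Big(H_{ii}(\Delta_i^2-v_i)+\Delta_i\sum_{l<i}H_{il}\Delta_l\Big)+\sum_{i\le j}\Delta_i\sum_{l>i}H_{il}\Delta_l .$$

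The first sum is a martingale in $j$. The terms of the second are martingale differences in the reverse order. Doob's inequality bounds the conditional mean of the maximal absolute value by

$$C\Big(\sum_{i,l}H_{il}^2v_iv_l\Big)^{1/2}\le Cs_1\Big(\sum_iv_i^2\Big)^{1/2}=\frac{Cs_1\sigma_\varepsilon^2}{N}\big(\operatorname{tr}H_N^{-2}\big)^{1/2}.$$

Averaging over the input gives at most $C\sigma_\varepsilon^2N^{-1/2}$.

*Third term.* The Gaussian process $\Delta^\top H\Pi_jw^\circ$ has increments of variance at most $s_1^2(\max_iv_i)\|(\Pi_j-\Pi_l)w^\circ\|^2$. The Sudakov–Fernique comparison with Brownian motion bounds the conditional mean of its maximal absolute value by

$$Cs_1\|w^\circ\|(\max_iv_i)^{1/2}\le Cs_1\sigma_\varepsilon\|w^\circ\|N^{-1/2}\big(\operatorname{tr}H_N^{-q}\big)^{1/(2q)}.$$

Averaging over the input proves Eq. (10).

Finally, $G(\widehat w_{\widehat\kappa})\le\min_\kappa G(\widehat w_\kappa)+2\sup_\kappa|\widehat\Gamma(\kappa)-G(\widehat w_\kappa)|$, which gives Eq. (11). ∎
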